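# ON IDENTIFICATION OF LATENT LONG-MEMORY LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A long-memory linear process is observed through an unknown instantaneous transformation, which may be noisy, discontinuous and many-to-one. We assume that the innovations have an exponential moment and a mildly smooth law, that the coefficients decay hyperbolically in a regular way, and that the transformation has finite power rank. We prove that the law of the observations then determines, up to scale, the innovation distribution, the decay of the coefficients and the power rank. If in addition the innovations are non-Gaussian, the tail of the coefficients is smooth and the transformation is aperiodic, it determines every coefficient and the transformation itself. This identifies the random-design model with errors $G(Z_t,X_t)$, without monotonicity of $G$, when the predictors are independent of the latent process and have positive joint densities.

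*Key words and phrases:* Exponential tilting, identifiability, latent variables, linear process, long-range dependence, power rank, random-design regression.

## 1. Introduction

Consider the random-design regression model

$$Y_t=g(X_t)+G(Z_t,X_t),\qquad \mathbb E(G(Z_t,X_t)\mid X_t)=0, \tag{1}$$

in which $(X_t,Y_t)$ is observed, $g$ and $G$ are unknown, and

$$Z_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i} \tag{2}$$

is a latent linear process with i.i.d. innovations and long memory. Errors of this form go back to Cheng and Robinson (1994). Limit laws of kernel estimates of $g$ were found by Csörgő and Mielniczuk (2000) and, for long-range dependent predictors, by Mielniczuk and Wu (2004).

These laws are expressed through the variance $\sigma_{n,Z}^2$ of $Z_1+\dots+Z_n$ and through integrals of $G$ against derivatives of the latent density. Mielniczuk and Wu leave inference open, and name the latency of $Z_t$ as an obstacle to estimating $\sigma_{n,Z}$. Bai and Taqqu (2018) stress a related difficulty: the power rank, which selects the limit theorem, depends on a transformation and a latent distribution that are both unknown.

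A prior question is whether the data determine these objects at all. For i.i.d. $Z_t$ they do not, since the law of $Z_t$ can be traded freely against $G$. We show that under long memory, and the conditions of Section 2, they do. For instance, if $(Z_t)$ is a long-memory FARIMA process with non-Gaussian innovations, the law of the signs of $Z_t$ determines the whole innovation distribution and, up to scale, every $a_i$. It also reveals that the observations are signs, which need not be known beforehand.

When $(Z_t)$ itself is observed, uniqueness of a non-Gaussian representation (2) is classical; see Findley (1986) and Cheng (1992). Blind inversion of a linear filter followed by a nonlinearity was studied for invertible nonlinearities by Taleb, Solé and Jutten (2001). Bai and Reyland (2008) weaken the assumptions on the nonlinearity, but observe the input. Identifiability theorems for nonlinear independent component analysis, such as those of Hälvä *et al.* (2021, 2024), assume an injective mixing map. For nonadditive regression errors, Matzkin (2003) assumes monotonicity in the latent variable. We know of no earlier result that recovers an unknown innovation law and an infinite filter through an unknown non-invertible transformation.

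The proof starts from an expansion of covariances at large lags (Proposition 1). Its leading term is the familiar one and describes the response of the observations to a shift of $Z_t$; compare Giraitis, Koul and Surgailis (1996) and Ho and Hsing (1997). We show that a smaller term, of order $a_n$, describes their response to an exponential tilt of the innovations. Applying the expansion repeatedly to products of distant observations yields all derivatives with respect to the shift and the tilt, and with them all cumulants of the innovations. This induction needs power rank one. An entropy argument reduces every finite rank to that case.

Section 2 contains the assumptions. Section 3 gives the results, examples and limitations. The proofs are in Section 4.

## 2. Definitions and assumptions

We work with a general observation scheme. A *model* consists of a process (2), with $\mathbb E\varepsilon_0=0$ and $\mathbb E\varepsilon_0^2=1$, and a Markov kernel $Q$ from $\mathbb R$ to a standard Borel space, called the *channel*. Given $(Z_t)$, the observations $V_t$ are independent with laws $Q(Z_t,\cdot)$. This includes $V_t=G(Z_t)$ for any Borel $G$.

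*Rescaling* by $\lambda\ne0$ replaces $a_i$, $\varepsilon_i$ and $Q(z,\cdot)$ by $|\lambda|a_i$, $\operatorname{sgn}(\lambda)\varepsilon_i$ and $Q(z/\lambda,\cdot)$. It does not change the law of $(V_t)$.

For a bounded Borel function $\varphi$ put

$$Q\varphi(z)=\int\varphi(y)\,Q(z,dy),\qquad \varphi_\infty(\theta)=\mathbb E\,Q\varphi(Z_0+\theta).$$

Following Ho and Hsing (1997), the *power rank* of $\varphi$ is the least $k\ge1$ with $\varphi_\infty^{(k)}(0)\neq0$. Let $M(w)=\mathbb Ee^{w\varepsilon_0}$, $K=\log M$, $r(n)=\operatorname{Cov}(Z_0,Z_n)$ and $\Delta a_n=a_{n+1}-a_n$. Set $a_i=0$ for $i<0$. We use the following conditions.

$\mathcal C_1$: For some $\delta>0$, $M(w)$ exists and $|M(w)|\le C(1+|w|)^{-\delta}$ in the strip $|\operatorname{Re}w|\le\delta$.

$\mathcal C_2$: $a_0\ne0$, $a_n>0$ for large $n$, and $n\Delta a_n/a_n\to-\beta$ for some $\beta\in(1/2,1)$.

$\mathcal C_3$: Some $\varphi$ has finite power rank.

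$\mathcal C_4$: $\Delta^ka_n=O(n^{-k}a_n)$ for every $k\ge1$.

$\mathcal C_5$ (aperiodicity): For some $\varphi$, the support of the distributional Fourier transform of $Q\varphi$ has a finite accumulation point.

Condition $\mathcal C_1$ holds for standardized uniform, Laplace, logistic and gamma laws and for finite normal mixtures.

Conditions $\mathcal C_2$ and $\mathcal C_4$ hold, after a choice of sign, for causal FARIMA$(p,d,q)$ coefficients with $0<d<1/2$ whose moving-average polynomial does not vanish at 1. They also hold when $a_n=n^{-\beta}(\log n)^c$ for large $n$. Apart from $a_0\neq0$, any finite number of coefficients may be arbitrary. Invertibility is not required.

Under $\mathcal C_2$ the sequence $(a_n)$ is regularly varying and eventually strictly decreasing. Karamata's theorem (Bingham, Goldie and Teugels (1987)) gives, with $C(\beta)=\int_0^\infty(x+x^2)^{-\beta}dx$,

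$$r(n)\sim C(\beta)na_n^2,\qquad a_n=o(r(n)),\qquad \Delta r(n)=O\Big(\frac{r(n)}n\Big),\qquad \sum_{i\ge0}a_i^2\min\Big(1,\frac{i+1}n\Big)=O(r(n)). \tag{3}$$

Condition $\mathcal C_5$ holds whenever some $Q\varphi$ is not a.e. constant and has a limit at $+\infty$ or at $-\infty$. Indeed, suppose that it fails. Then the convolution of $Q\varphi$ with any band-limited Schwartz function is a trigonometric polynomial with a limit at infinity, hence a constant. This forces $Q\varphi$ to be a.e. constant.

By Lemma 1 below, $\varphi_\infty$ is entire and the characteristic function of $Z_0$ has isolated zeros. So, under $\mathcal C_1$ and $\mathcal C_2$, condition $\mathcal C_3$ says that some $\varphi_\infty$ is non-constant, and $\mathcal C_5$ implies $\mathcal C_3$.

We now embed a model in a two-parameter family. Fix a small $s_0\in(0,\delta/2)$. For real $|s|\le s_0$,

$$\chi(s,w)=e^{-iwK'(s)}\frac{M(s+iw)}{M(s)}$$

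is the characteristic function of the exponentially tilted and recentred innovation. Its variance is $K''(s)$. Differentiation gives

$$i\,\partial_s\chi=\partial_w\chi+K''(s)\,w\chi. \tag{4}$$

Let $P_{s,\theta}$ be the law of the observations when the innovations have characteristic function $\chi(s,\cdot)$ and $\theta$ is added to every $Z_t$. The law of the data is $P_{0,0}$.

An *observable* is a bounded Borel function $\Phi$ of $(V_1,\dots,V_N)$ for some $N$. We write $T^n\Phi=\Phi(V_{n+1},\dots,V_{n+N})$ and

$$F_\Phi(s,\theta)=\int\Phi\,dP_{s,\theta}.$$

For $\Phi=\varphi(V_1)$ we write $F_\varphi$, so that $F_\varphi(0,\cdot)=\varphi_\infty$. Objects belonging to a second model carry a tilde.

## 3. Results

All our results rest on the following expansion.

**Proposition 1.** *Assume $\mathcal C_1$ and $\mathcal C_2$. Fix an integer $L\ge\beta/(2\beta-1)$ and $\kappa<3\beta-1$. The functions $F_\Phi$ are smooth, and for any observables $\Phi,\Psi$,*

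$$F_{\Phi\cdot T^n\Psi}=\sum_{l=0}^L\frac{(K''(s)r(n))^l}{l!}\,\partial_\theta^lF_\Phi\,\partial_\theta^lF_\Psi+a_n\,\partial_sF_\Phi\,\partial_\theta F_\Psi+O(n^{-\kappa}). \tag{5}$$

*The bound is uniform in $(s,\theta)$ and holds for every partial derivative of the remainder.*

Since $3\beta-1>\beta$, the remainder can be taken to be $o(a_n)$. The sum over $l$ is symmetric in $\Phi$ and $\Psi$, but the next term is not. Thus the time irreversibility of the data carries information on the tilt.

### 3.1 Innovation law and power rank

**Theorem 1.** *Suppose that two models satisfy $\mathcal C_1$–$\mathcal C_3$ and give the same law of $(V_t)$. Then there is $\lambda\ne0$ such that*

$$\tilde\varepsilon_0\overset d=\operatorname{sgn}(\lambda)\,\varepsilon_0,\qquad \tilde a_n\sim|\lambda|a_n,\qquad \tilde\varphi_\infty(\lambda\theta)=\varphi_\infty(\theta)\quad\text{for all }\varphi\text{ and }\theta .$$

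*In particular $\tilde\beta=\beta$, and every $\varphi$ has the same power rank in both models.*

The theorem applies even when the rank is so high that every sequence $\varphi(V_t)$ has summable covariances. It also separates the two standard classes of long-memory models. Within $\mathcal C_1$–$\mathcal C_3$, a function of a non-Gaussian linear process never has the law of a function of a Gaussian one.

### 3.2 Complete identification

**Theorem 2.** *In the setting of Theorem 1, suppose that the first model has non-Gaussian innovations and satisfies $\mathcal C_5$. Then, with the same $\lambda$:*

*(a) $\tilde Q(\lambda z,\cdot)=Q(z,\cdot)$ for Lebesgue almost every $z$, and the nonzero terms of $(\tilde a_i)$ are a rearrangement of those of $(|\lambda|a_i)$.*

*(b) If the first model also satisfies $\mathcal C_4$, then $\tilde a_i=|\lambda|a_i$ for every $i$. Hence the second model is a rescaling of the first.*

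We return to (1). Let $\pi$ be the law of $X_1$. The channel associated with (1) is

$$Q(z,\cdot)=\text{law of }\big(\xi,\ g(\xi)+G(z,\xi)\big),\qquad \xi\sim\pi. \tag{6}$$

It satisfies $\mathcal C_5$ if $G$ is not a.e. zero and, for $\pi$-a.e. $x$, $G(z,x)$ has a limit in $[-\infty,\infty]$ as $z\to+\infty$. To see this, use test functions $\mathbf 1_B(x)\varphi_0(y)$ with $\varphi_0$ continuous on $[-\infty,\infty]$.

**Theorem 3.** *Let $(X_t)$ be stationary, and let $\pi^{\otimes N}$ be absolutely continuous with respect to the law of $(X_1,\dots,X_N)$ for every $N$. Consider two representations (1)–(2) of the same law of $(X_t,Y_t)_t$. In each, let the latent process be independent of $(X_t)$, and let $\mathcal C_1$–$\mathcal C_3$ hold with the channel (6). Then the conclusions of Theorem 1 hold.*

*If the first representation also has non-Gaussian innovations and satisfies $\mathcal C_4$ and $\mathcal C_5$, then*

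$$\tilde a_i=|\lambda|a_i\ \text{ for all }i,\qquad \tilde G(\lambda z,x)=G(z,x)\ \text{ for }(\mathrm{Leb}\otimes\pi)\text{-a.e. }(z,x).$$

The condition on the design holds for i.i.d. predictors. It also holds for any nonzero causal linear process with an everywhere positive innovation density, whatever its memory. Under the full assumptions, once the scale of $Z_0$ is fixed, $\sigma_{n,Z}$ is a functional of the law of the data for every $n$.

### 3.3 Some examples

*Example 1.* Condition $\mathcal C_5$ holds for $V_t=\mathbf 1\{Z_t>c\}$, for $V_t=|Z_t|$ and for every non-constant polynomial of $Z_t$. It holds for Poisson counts with mean $e^{Z_t}$. It also holds for the stochastic volatility model $V_t=e^{Z_t}\xi_t$, where $(\xi_t)$ is independent i.i.d. noise that is not identically zero. In Theorem 2 the competing model need not have the same form.

*Example 2.* Let $X_t\in\{0,1\}$ be an i.i.d. randomized treatment in (1). If the $Z_t$ are i.i.d., only the two marginal laws of the potential outcomes $g(x)+G(Z_t,x)$, $x=0,1$, are identified. Under the full assumptions of Theorem 3 their joint law is identified, and hence so is the law of the individual treatment effect. No rank invariance is assumed.

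*Example 3.* Non-constancy of the channel cannot replace $\mathcal C_3$. Let $\varepsilon_0$ be uniform on $[-\sqrt3,\sqrt3]$, $a_0=1$ and $V_t=Z_t \bmod 2\sqrt3$. Then the $V_t$ are i.i.d. uniform for all choices of $a_1,a_2,\dots$.

*Example 4.* Theorem 2 fails for Gaussian innovations. The filters $(1+2z)(1-z)^{-d}$ and $(2+z)(1-z)^{-d}$ then generate the same process in law.

Identification yields consistent estimation in the usual way. Take a compact family of models as in Theorem 2(b), no two related by rescaling, on which the law of $(V_t)$ depends weakly continuously. Minimum distance estimates based on the empirical finite-dimensional laws are then strongly consistent. This follows from the ergodic theorem, because a continuous injection of a compact space has a continuous inverse.

We obtain no rates of convergence. Theorem 3 also does not cover dependence between the innovations of $(X_t)$ and of $(Z_t)$, which Mielniczuk and Wu (2004) allow. Both questions remain open.

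## 4. Auxiliary lemmas and proofs

Conditions $\mathcal C_1$ and $\mathcal C_2$ are assumed throughout. We often omit the argument $s$.

Let $\mathcal S_d$ be the space of smooth functions $R(s,u)$ on $[-s_0,s_0]\times\mathbb R^d$ for which all seminorms $\sup(1+|u|)^k|\partial^\alpha R|$ are finite. Here $\partial^\alpha$ acts on both $s$ and $u$. Write $R(s,u)=\int e^{iu\cdot z}\check R(s,z)\,dz$. For bounded Borel $h$ put

$$\langle h,R\rangle(s,\theta)=\int h(z+\theta\mathbf 1)\,\check R(s,z)\,dz,\qquad \mathbf 1=(1,\dots,1).$$

Each derivative of $\langle h,R\rangle$ is bounded by $\|h\|_\infty$ times a finite combination of seminorms of $R$. Moreover $\partial_\theta\langle h,R\rangle=\langle h,i\bar uR\rangle$, where $\bar u=\sum_tu_t$. For $d=1$, the Fourier transform of $\langle h,R\rangle$ in $\theta$ is $R\hat h$.

Fix $N$. For $u,v\in\mathbb R^N$ put

$$x_j=\sum_{t=1}^Nu_ta_{t-j},\qquad y_j=\sum_{t=1}^Nv_ta_{n+t-j}.$$

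Under the tilt $s$, the vector $(Z_1,\dots,Z_N)$ has characteristic function $\psi(u)=\prod_j\chi(x_j)$. Its joint characteristic function with $(Z_{n+1},\dots,Z_{n+N})$ is $\psi_n(u,v)=\prod_j\chi(x_j+y_j)$. Let $h_\Phi(z)$ be the conditional mean of $\Phi$ given $(Z_1,\dots,Z_N)=z$. Once Lemma 1 is proved, we have for $n\ge N$

$$F_\Phi=\langle h_\Phi,\psi\rangle,\qquad F_{\Phi\cdot T^n\Psi}=\langle h_\Phi\otimes h_\Psi,\psi_n\rangle. \tag{7}$$

**Lemma 1.** *(i) $\psi\in\mathcal S_N$, and $(\psi_n)_{n\ge N}$ is bounded in $\mathcal S_{2N}$. Any given seminorm of $\prod_{j\ge-J}\chi(x_j)$ is finite for $J$ large enough.*

*(ii) Let $N=1$. Then $\psi$ is analytic in a complex neighbourhood of $\{0\}\times\mathbb R$, and $\psi(\cdot,u)\not\equiv0$ for each real $u$. For bounded $h$ and $k\geq0$, the function $\partial_s^k\langle h,\psi\rangle(0,\cdot)$ is entire.*

*(iii) For $N=1$, membership in $\mathcal S_1$ and both analyticity statements remain true if one factor $\chi$ of $\psi$ is replaced by $\partial_w\chi$.*

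*Proof of Lemma 1.* (i) We have $|\chi|\le\min(1,C(1+|w|)^{-\delta})$. Also $\chi=1+w^2\chi_2$, where all derivatives of $\chi_2$ grow at most polynomially. The squared norms of the linear forms $x_j$ are summable. By Leibniz's rule, a derivative of $\psi$ of order $q$ is therefore at most

$$C_q(1+|u|)^{C_q}\sup_{|I|\le q}\prod_{j\notin I}|\chi(x_j)|. \tag{8}$$

The analogous bound holds for $\psi_n$, uniformly in $n$.

For every $J$, the vectors $(a_{t-j})_{t=1}^N$ with $j\le-J$ span $\mathbb R^N$. Otherwise $(a_i)$ would eventually satisfy a linear recurrence and, tending to zero, would decay geometrically. Hence for every $p$ there are disjoint finite sets $B_1,\dots,B_p$ of negative integers such that

$$\max_{j\in B_l}|x_j|\ge c|u|,\qquad l=1,\dots,p.$$

The product in (8) is thus $O((1+|u|)^{-(p-q)\delta})$, with $p$ arbitrary. This proves the claims about $\psi$ and its partial products.

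For $\psi_n$, let $n$ be large. If $|u|\ge|v|$, use the sets $B_l$, on which $|y_j|\le Ca_n|v|$. If $|v|>|u|$, use the sets $B_l+n$, on which $x_j=0$. Each of the finitely many remaining $\psi_n$ is the characteristic function of a subvector of a longer window, so it belongs to $\mathcal S_{2N}$.

(ii) The factors are analytic and equal $1+O(a_j^2)$ locally uniformly. None of them vanishes identically in $s$. This gives the first two claims.

Since $\beta<1$, there is $\eta>0$ such that for large $|u|$ at least $|u|^{1+\eta}$ factors have modulus at most $1/2$. By (8), $R=\partial_s^k\psi(0,\cdot)$ and $R'$ are $O(e^{-A|u|})$ for every $A$. Consequently, for every $A$,

$$\|\check R^{(m)}\|_1\le C\big(\|u^mR\|_2+\|(u^mR)'\|_2\big)\le C_A\,m!\,A^{-m},\qquad m\ge0,$$

and $\langle h,R\rangle$ is entire in $\theta$. The same estimates prove (iii). ◇

We write $O^*(b_n)$ for a quantity that, for some $C$ and $\eta>0$, is bounded by $Cb_n(1+|u|+|v|)^C$ whenever $n$ is large, $|s|\le s_0$ and $|u|,|v|\le n^\eta$.

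**Lemma 2.** *Let $(R_n)$ be bounded in $\mathcal S_{2N}$ and let $R_n=O^*(n^{-\kappa})$ with $\kappa>0$. Then for bounded $h$ and $\kappa'<\kappa$, every derivative of $\langle h,R_n\rangle$ is uniformly $O(n^{-\kappa'})$.*

*Proof of Lemma 2.* Take $\eta'\in(0,\eta)$. Outside the ball of radius $n^{\eta'}$, every weighted derivative of $R_n$ is $O(n^{-A})$ for all $A$. In particular $\|R_n\|_\infty=O(n^{-\kappa+C\eta'})$. The Landau–Kolmogorov inequality gives

$$\|\partial^\alpha R_n\|_\infty\le C\|R_n\|_\infty^{1-|\alpha|/q}\,\|R_n\|_{C^q}^{|\alpha|/q}.$$

Inside the ball, a polynomial weight of degree $k$ costs a factor $O(n^{k\eta'})$. Taking $q$ large and $\eta'$ small shows that each seminorm of $R_n$ is $O(n^{-\kappa'})$. ◇

*Proof of Proposition 1.* For small $|y|$ and $|xy|\le1$, define $E(x,y)$ by

$$\chi(x+y)=\chi(y)\,e^{-K''(s)xy}\,\big[\chi(x)+iy\,\partial_s\chi(x)+E(x,y)\big].$$

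Then $E(0,y)=E(x,0)=0$, and (4) gives $\partial_yE(x,0)=0$. By Taylor's formula,

$$|E(x,y)|\le C|x|y^2(1+|x|)^C.$$

Also $|\partial_s\chi(x)|\le Cx^2(1+|x|)^C$.

For $j>N$ we have $x_j=0$, and for $j\le N$ we have $|y_j|\le C|v|a_{n+|j|}$. Hence, for $|u|,|v|\le n^\eta$ with $\eta$ small,

$$\psi_n(u,v)=\psi(v)\exp\Big(-K''(s)\sum_jx_jy_j\Big)\prod_{j\le N}\big[\chi(x_j)+iy_j\partial_s\chi(x_j)+E(x_j,y_j)\big]. \tag{9}$$

By (3), with sums over $j\le N$,

$$\sum_j|y_j\partial_s\chi(x_j)|=O^*(a_n),\qquad \sum_j|E(x_j,y_j)|=O^*(a_nr(n)).$$

Moreover $|y_j-a_n\bar v|\le C|v|a_n\min(1,(|j|+1)/n)$ for $j\le N$. The last relation in (3) then gives

$$\sum_j|y_j-a_n\bar v|\,|\partial_s\chi(x_j)|=O^*(a_nr(n)).$$

If $|\alpha_j|\le1$ and $\sum|e_j|\le1$, then

$$\Big|\prod_j(\alpha_j+e_j)-\prod_j\alpha_j-\sum_je_j\prod_{k\ne j}\alpha_k\Big|\le\Big(\sum_j|e_j|\Big)^2.$$

So the product in (9) equals $\psi(u)+ia_n\bar v\,\partial_s\psi(u)+O^*(a_nr(n))$. Next,

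$$\sum_jx_jy_j=\sum_{t,t'}u_tv_{t'}\,r(n+t'-t)=\bar u\bar v\,r(n)+O^*(r(n)/n).$$

Expanding the exponential in (9), we obtain for every $\kappa<3\beta-1$

$$\psi_n=\sum_{l=0}^L\frac{(K''(s)r(n))^l}{l!}(i\bar u)^l\psi(u)\,(i\bar v)^l\psi(v)+a_n\,\partial_s\psi(u)\,i\bar v\psi(v)+O^*(n^{-\kappa}).$$

The remainder is bounded in $\mathcal S_{2N}$ by Lemma 1. Now (5) follows from (7) and Lemma 2. ◇

Call a model *regular* if $\partial_\theta F_\Phi(0,0)\ne0$ for some observable $\Phi$.

**Lemma 3.** *Suppose that two regular models give the same law of $(V_t)$. After a rescaling of the second model, the following hold.*

*(i) $\tilde a_n\sim a_n$, and $(\tilde r(n)-r(n))/a_n$ has a finite limit $\gamma$.*

*(ii) $\tilde K=K$.*

*(iii) For every $\Phi$, the functions $F_\Phi(s,\theta)$ and $H_\Phi(s,\theta):=\tilde F_\Phi(s,\theta+\gamma\tilde K'(s))$ have the same Taylor series at the origin.*

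*Proof of Lemma 3.* By (5), with convergence of all derivatives,

$$\frac{F_{\Phi\cdot T^n\Psi}-F_\Phi F_\Psi}{r(n)}\longrightarrow K''(s)\,\partial_\theta F_\Phi\,\partial_\theta F_\Psi , \tag{10}$$

and likewise in the second model.

*Step 1: the scale.* At the origin the numerators in (10) agree for the two models. Regularity of both gives $r=O(\tilde r)$ and $\tilde r=O(r)$.

Fix $\Phi_0$ with $\partial_\theta F_{\Phi_0}(0,0)\ne0$. By (10), $\partial_\theta\tilde F_{\Phi_0}(0,0)\ne0$ as well, and

$$\frac{\tilde r(n)}{r(n)}\to\lambda^2,\qquad \lambda=\frac{\partial_\theta F_{\Phi_0}(0,0)}{\partial_\theta\tilde F_{\Phi_0}(0,0)}.$$

Rescale the second model by $1/\lambda$. Then these two derivatives coincide and $\tilde r\sim r$. By (3), $\tilde\beta=\beta$ and $\tilde a_n\sim a_n$.

*Step 2: derivatives in $\theta$.* Put $s=0$ and work with Taylor series in $\theta$. Suppose that $F_\Phi\equiv\tilde F_\Phi \pmod{\theta^{k+1}}$ for all $\Phi$. This is true for $k=0$. Since $\Phi\cdot T^n\Psi$ is itself an observable, (10) gives

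$$\partial_\theta F_\Phi\,\partial_\theta F_\Psi\equiv\partial_\theta\tilde F_\Phi\,\partial_\theta\tilde F_\Psi\pmod{\theta^{k+1}}.$$

Take $\Phi=\Psi=\Phi_0$. The series $\partial_\theta F_{\Phi_0}+\partial_\theta\tilde F_{\Phi_0}$ is invertible, so $\partial_\theta F_{\Phi_0}\equiv\partial_\theta\tilde F_{\Phi_0}$. Taking only $\Psi=\Phi_0$ now gives $\partial_\theta F_\Phi\equiv\partial_\theta\tilde F_\Phi \pmod{\theta^{k+1}}$ for all $\Phi$. This is the hypothesis for $k+1$. Hence all $\theta$-derivatives agree at the origin.

*Step 3: the constant $\gamma$.* Subtract the two expansions (5) at the origin, with $\Phi=\Psi=\Phi_0$. Put $c_0=\partial_\theta F_{\Phi_0}(0,0)$. By Step 2,

$$(\tilde r(n)-r(n))(c_0^2+o(1))=a_nc_0\,(\partial_sF_{\Phi_0}-\partial_s\tilde F_{\Phi_0})(0,0)+o(a_n).$$

This proves (i).

Now evaluate (5) for the second model at $(s,\theta+\gamma\tilde K'(s))$. At this point

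$$\partial_s\tilde F_\Phi=\partial_sH_\Phi-\gamma\tilde K''\,\partial_\theta H_\Phi.$$

Substitute also $\tilde r(n)=r(n)+\gamma a_n+o(a_n)$. The two terms of order $a_n$ that contain $\gamma$ cancel, and we get

$$H_{\Phi\cdot T^n\Psi}=\sum_{l=0}^L\frac{(\tilde K''(s)r(n))^l}{l!}\,\partial_\theta^lH_\Phi\,\partial_\theta^lH_\Psi+a_n\,\partial_sH_\Phi\,\partial_\theta H_\Psi+o(a_n). \tag{11}$$

This holds for each Taylor coefficient.

*Step 4: derivatives in $s$.* Let $\equiv_k$ denote congruence modulo $s^{k+1}$ in the ring $\mathbb R[[s,\theta]]$. It is preserved by $\partial_\theta$. Step 2 and $\tilde K'(0)=0$ give $F_\Phi\equiv_0H_\Phi$ for all $\Phi$.

Suppose that $F_\Phi\equiv_kH_\Phi$ for all $\Phi$. Compare (5) and (11) at order $r(n)$, with $\Phi=\Psi=\Phi_0$. Since $\partial_\theta F_{\Phi_0}$ is invertible, we find $K''\equiv_k\tilde K''$. Consequently the sums over $l$ in (5) and (11) are exactly congruent, for all $n$, $\Phi$ and $\Psi$. Remove them, divide by $a_n$ and let $n\to\infty$. With $\Psi=\Phi_0$ this gives

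$$\partial_sF_\Phi\,\partial_\theta F_{\Phi_0}\equiv_k\partial_sH_\Phi\,\partial_\theta H_{\Phi_0}.$$

Thus $\partial_sF_\Phi\equiv_k\partial_sH_\Phi$, and so $F_\Phi\equiv_{k+1}H_\Phi$.

By induction (iii) holds, and $K''$ and $\tilde K''$ have the same Taylor series. Both $K$ and $\tilde K$ are analytic and vanish at 0 together with their first derivatives. This proves (ii). ◇

The next lemma allows us to drop regularity. It uses the idea, familiar from Guo, Papanicolaou and Varadhan (1988), that a change of measure with entropy $o(n)$ leaves most short blocks of i.i.d. variables almost unchanged. Under long memory such a change can still shift $Z_t$ by a fixed amount.

**Lemma 4.** *Under the assumptions of Theorem 1 there are $\theta_k\to0$ and $\tilde\theta_k\to0$ such that $P_{0,\theta_k}=\tilde P_{0,\tilde\theta_k}$ and the models with channels $Q(\cdot+\theta_k,\cdot)$ and $\tilde Q(\cdot+\tilde\theta_k,\cdot)$ are regular.*

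*Proof of Lemma 4.* By symmetry we may assume that $\tilde a_n\le a_n$ for infinitely many $n$. Let $n\to\infty$ along these values.

Write $V_t$ as a Borel function of $(Z_t,U_t)$, where the $U_t$ are i.i.d. uniform and independent of the innovations. Put $\omega_t=(\varepsilon_t,U_t)$, and define $\tilde\omega_t$ in the same way. Gluing along $(V_t)$, we realize $\omega$ and $\tilde\omega$ on one probability space so that they produce the same observations.

Fix $c>0$ and put $s_n=c/\sum_{i<n}a_i\sim c(1-\beta)/(na_n)$. Let $\mathbb P_n$ have density $\prod_{j=1}^n e^{s_n\varepsilon_j}/M(s_n)$ with respect to $\mathbb P$. For large $n$ its relative entropy is at most $ns_n^2=o(n)$.

Let $e_j$ be the conditional relative entropy, under $\mathbb P_n$, of $\tilde\omega_j$ given $(\tilde\omega_i)_{i<j}$, relative to the original law of $\tilde\omega_j$. By data processing and the chain rule, $\sum_je_j\le ns_n^2$. The relative entropy of a block of consecutive $\tilde\omega_j$, conditional on its past or not, is at most the sum of the $e_j$ over the block. Write $\operatorname{Av}$ for $n^{-1}\sum_{t=1}^n\mathbb E_n$.

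*Step 1: the remote past.* Fix a large $J$ and put

$$R_{t,l}=\sum_{i>J}\tilde a_{i+l}\,\tilde\varepsilon_{t-i},\qquad l\ge0.$$

Split $R_{t,0}$ into the sums $W_{t,\ell}$ over $\ell<i\le2\ell$, for $\ell=J,2J,4J,\dots$. Averaged over $t$, the relative entropy of the block defining $W_{t,\ell}$ is at most $b_\ell=s_n^2\min(\ell,n)\le\ell$. The entropy inequality gives, for $0<\tau\le\tilde\delta/\tilde a_\ell$,

$$\tau\operatorname{Av}|W_{t,\ell}|\le b_\ell+\log\mathbb Ee^{\tau|W_{0,\ell}|}\le b_\ell+\log2+C\tau^2\ell\,\tilde a_\ell^2 .$$

The choice $\tau=\tilde\delta\,\tilde a_\ell^{-1}\sqrt{(1+b_\ell)/(2\ell)}$ yields $\operatorname{Av}|W_{t,\ell}|\le C\tilde a_\ell\sqrt{\ell(1+b_\ell)}$. Summing over $\ell$ and using regular variation, we obtain

$$\operatorname{Av}|R_{t,0}|\le C\tilde a_J\sqrt J+Cs_nn\tilde a_n\le C\tilde a_J\sqrt J+C_*c, \tag{12}$$

with $C$ and $C_*$ independent of $J$ and $c$.

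The entropy inequality also gives $\operatorname{Av}|\tilde\varepsilon_{t-i}|\le C$, uniformly in $i$. Since $\tilde a_i$ decreases for $i\geq J$,

$$\operatorname{Av}|R_{t,l}-R_{t,0}|\le Cl\,\tilde a_J. \tag{13}$$

*Step 2: the local law.* Fix an observable $\Phi$ of length $N$. Under $\mathbb P$, the conditional mean of $T^t\Phi$ given $(\tilde\omega_j)_{j<t-J}$ is $\Gamma_J(R_{t,1},\dots,R_{t,N})$. Here $\Gamma_J(z)$ is the mean of $\tilde h_\Phi(z+\zeta)$, and $\zeta$ is the part of $(\tilde Z_1,\dots,\tilde Z_N)$ generated by the innovations with indices $j\ge-J$.

By Lemma 1(i), for large $J$ the density of $\zeta$ has an integrable gradient, so $\Gamma_J$ is Lipschitz. Increasing $J$ averages translates of $\Gamma_J$ and does not increase the Lipschitz constant. It follows that $\Gamma_J(\theta\mathbf 1)\to\tilde F_\Phi(0,\theta)$ uniformly in $\theta$.

Averaged over $t$, the conditional relative entropy of the block $t-J\le j\le t+N$ is at most $(J+N+1)s_n^2\to0$. By Pinsker's inequality,

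$$\operatorname{Av}T^t\Phi-\operatorname{Av}\Gamma_J(R_{t,1},\dots,R_{t,N})\to0 .$$

Together with (13), this shows that

$$\lim_{J\to\infty}\limsup_{n}\big|\operatorname{Av}T^t\Phi-\operatorname{Av}\tilde F_\Phi(0,R_{t,0})\big|=0. \tag{14}$$

The same argument proves (14) for the first model. There the remote past at time $t$ has $\mathbb P_n$-mean $K'(s_n)\sum_{J<i<t}a_i$ and variance $O(\sum_{i>J}a_i^2)$. For $t\sim nx$ the mean tends to $cx^{1-\beta}$. Therefore

$$\operatorname{Av}T^t\Phi\to\int_0^1F_\Phi(0,cx^{1-\beta})\,dx.$$

By (12), the laws of $R_{t,0}$ under $\mathbb P_n$, averaged over $t$, are tight. They do not depend on $\Phi$. Take weak limits along subsequences, first in $n$ and then in $J$. We obtain a probability measure $\nu$ with $\int|\theta|\,d\nu\le C_*c$ and

$$\int_0^1P_{0,cx^{1-\beta}}\,dx=\int\tilde P_{0,\theta}\,\nu(d\theta). \tag{15}$$

*Step 3: ergodic components.* Choose a sequence of observables $\Phi_i$ that determines stationary laws, and put $\mathbf F(\theta)=(F_{\Phi_i}(0,\theta))_i$. All the laws mixed in (15) are factors of i.i.d. sequences, hence ergodic. Consider the a.s. limits of the time averages of the $\Phi_i$ under (15). They show that $\mathbf F(cx^{1-\beta})$, with $x$ uniform, has the same law as $\tilde{\mathbf F}(\theta)$ with $\theta\sim\nu$.

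By Markov's inequality this law gives mass at least $1/2$ to the compact set $\tilde{\mathbf F}([-2C_*c,2C_*c])$. Hence $P_{0,\theta}=\tilde P_{0,\tilde\theta}$ for some $\theta\in(0,c]$ and $|\tilde\theta|\le2C_*c$.

By $\mathcal C_3$ and Lemma 1(ii), some $\varphi_\infty$ is entire and non-constant. For small $c$ we thus have $\varphi_\infty'(\theta)\ne0$ and $\varphi_\infty(\theta)\ne\varphi_\infty(0)$. The first inequality makes the first shifted model regular. The second gives $\tilde P_{0,\tilde\theta}\ne\tilde P_{0,0}$, so $\tilde\theta\ne0$. Since $\tilde\theta$ is small and nonzero, $\mathcal C_3$ makes the second shifted model regular too. Let $c\to0$. ◇

**Lemma 5.** *Under the assumptions of Theorem 1, all conclusions of Lemma 3 hold.*

*Proof of Lemma 5.* Apply Lemma 3 to the shifted models of Lemma 4, obtaining rescalings by $1/\lambda_k$. The number $|\lambda_k|=\lim\tilde a_n/a_n$ does not depend on $k$. Passing to a subsequence, we may take $\lambda_k=\lambda$.

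Rescale the second model by $1/\lambda$. Statements (i) and (ii) do not involve the channels, so they hold, with a single $\gamma$. By (iii), each derivative of $F_\Phi$ at $(0,\theta_k)$ equals the same derivative of $H_\Phi$ at $(0,\tilde\theta_k/\lambda)$. Let $k\to\infty$. ◇

*Proof of Theorem 1.* Apply Lemma 5. After rescaling, the innovation laws coincide and $\tilde a_n\sim a_n$. The entire functions $\varphi_\infty$ and $\tilde\varphi_\infty$ have the same Taylor series, so they are equal. Undoing the rescaling gives the theorem. ◇

*Proof of Theorem 2.* Rescale as in Lemma 5, so that $\lambda=1$ and $\tilde K=K$. By the theorem of Marcinkiewicz (1939), a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian. Hence no derivative of $K$ is constant.

(a) Take $N=1$ and put $\psi^*(s,u)=e^{i\gamma uK'(s)}\tilde\psi(s,u)$. Let $D$ and $\tilde D$ be the Fourier transforms of $Q\varphi$ and $\tilde Q\varphi$. By Lemmas 5 and 1(ii), $\partial_s^kF_\varphi(0,\cdot)=\partial_s^kH_\varphi(0,\cdot)$ on $\mathbb R$. Taking Fourier transforms,

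$$\partial_s^k\psi(0,\cdot)\,D=\partial_s^k\psi^*(0,\cdot)\,\tilde D,\qquad k\ge0. \tag{16}$$

Combining (16) with its case $k=0$ gives

$$\big[\psi^*\,\partial_s^k\psi-\psi\,\partial_s^k\psi^*\big](0,\cdot)\,D=0.$$

Choose $\varphi$ as in $\mathcal C_5$. The bracket is analytic in $u$ and vanishes on the support of $D$, so it vanishes identically. Thus, near the origin,

$$\frac{\psi(s,u)}{\psi(0,u)}=\frac{\psi^*(s,u)}{\psi^*(0,u)}.$$

With $S_p=\sum_ja_j^p$ we have

$$\log\psi(s,u)=\sum_{p\ge2}K^{(p)}(s)\,S_p\,\frac{(iu)^p}{p!}.$$

Comparing powers of $u$ gives $\gamma=0$ and

$$(K^{(p)}(s)-K^{(p)}(0))(S_p-\tilde S_p)=0,\qquad p\ge2.$$

Hence $S_p=\tilde S_p$ for all $p\ge2$. The meromorphic function $\sum_ja_j^2/(1-a_jw)$ is therefore the same for both models. Its poles and residues give the nonzero coefficients with their multiplicities.

It follows that $\psi^*=\psi$. Now (16) reads $\partial_s^k\psi(0,\cdot)(D-\tilde D)=0$ for all $k$ and all $\varphi$. By Lemma 1(ii), at each $u$ one of these multipliers is nonzero. So $D=\tilde D$, that is, $Q\varphi=\tilde Q\varphi$ a.e. A countable determining family of $\varphi$ completes the proof of (a).

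(b) Both coefficient sequences are eventually positive and strictly decreasing to zero. By (a), $\tilde a_n=a_{n+d}$ for some integer $d$ and all large $n$. Both models now satisfy $\mathcal C_4$ and $\mathcal C_5$, so by symmetry we may assume $d\ge0$.

Put $b_n=\tilde a_{n-d}$. This delay does not change the laws $\tilde P_{s,\theta}$. For some $J$ we have $b_n=a_n$ for $n>J$, and $(b_0,\dots,b_J)$ is a permutation of $(a_0,\dots,a_J)$. It suffices to show that $b=a$, since $a_0\ne0$ then forces $d=0$.

Suppose that $b\ne a$. For each value $x$ among $a_0,\dots,a_J$, let

$$I_x=\{0\le j\le J:a_j=x\},\qquad \tilde I_x=\{0\le j\le J:b_j=x\}.$$

Let $m$ be the least integer for which some of the numbers

$$c_x=\sum_{j\in I_x}\binom jm-\sum_{j\in\tilde I_x}\binom jm$$

is nonzero. Such an $m$ exists, because the binomial coefficients span all functions on $\{0,\dots,J\}$. We have $m\ge1$ and $\sum_xc_x=0$.

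By $\mathcal C_4$ and Leibniz's rule, $\Delta^k(a^q)_n=O(n^{-k}a_n^q)$ for all $k$ and $q$. Newton's formula $a_{n+j}^q=\sum_k\binom jk\Delta^k(a^q)_n$ then gives

$$\sum_{j\in I_x}a_{n+j}^q-\sum_{j\in\tilde I_x}a_{n+j}^q=\begin{cases}c_x\Delta^ma_n+O(n^{-m-1}a_n),&q=1,\\[2pt] O(n^{-m}a_n^2),&q\ge2.\end{cases} \tag{17}$$

For $N=1$ and $n>J$,

$$\psi_n(u,v)=\prod_{i<n}\chi(a_iv)\cdot\prod_x\prod_{j\in I_x}\chi(xu+a_{n+j}v)\cdot\prod_{j>J}\chi(a_ju+a_{n+j}v).$$

The function $\tilde\psi_n$ is obtained by replacing each $I_x$ by $\tilde I_x$. Since $|\partial_w\chi|\le C|w|$, the first and last factors equal $\psi(v)$ and $\prod_{j>J}\chi(a_ju)$ up to $O^*(r(n))$.

Expand the product over $I_x$ in the variables $a_{n+j}v$, to an order so high that the remainder is $O^*(n^{-m-2})$. The Taylor polynomial is symmetric in these variables. It is therefore a polynomial in their power sums, with bounded coefficients. By (17), the products over $I_x$ and $\tilde I_x$ differ by

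$$c_x\,v\,\Delta^ma_n\;\partial_w\chi(xu)\,\chi(xu)^{|I_x|-1}+O^*(n^{-m}a_n^2).$$

Collecting the factors, we obtain

$$\psi_n-\tilde\psi_n=\Delta^ma_n\;\Lambda(u)\;iv\psi(v)+O^*(n^{-m}a_nr(n)), \tag{18}$$

where

$$\Lambda(s,u)=-i\,\psi(s,u)\sum_xc_x\frac{\partial_w\chi}{\chi}(s,xu).$$

Each denominator cancels a factor of $\psi$, so Lemma 1(iii) applies to $\Lambda$.

Let $\varphi$ be as in $\mathcal C_5$. By (18) and Lemma 2, for some $\eta>0$ and for all derivatives,

$$F_{\varphi\cdot T^n\varphi}-\tilde F_{\varphi\cdot T^n\varphi}=\Delta^ma_n\,\langle Q\varphi,\Lambda\rangle\,\partial_\theta F_\varphi+O(n^{-m-\beta-\eta}).$$

The left side has zero Taylor series at the origin, by Lemma 5 and $\gamma=0$. On the other hand, $\Delta^ma_n$ is not $O(n^{-m-\beta-\eta})$. Otherwise $m$ summations would give $a_n=O(n^{-\beta-\eta})$. Hence $\langle Q\varphi,\Lambda\rangle\,\partial_\theta F_\varphi$ has zero Taylor series.

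The series of $\partial_\theta F_\varphi$ is nonzero, and formal power series have no zero divisors. So the series of $\langle Q\varphi,\Lambda\rangle$ vanishes. By Lemma 1(iii), $\partial_s^k\Lambda(0,\cdot)\,D=0$ for all $k$. As in (a), condition $\mathcal C_5$ and analyticity give $\Lambda=0$ near the origin. This means that

$$\sum_xc_x\big[K'(s+ixu)-K'(s)\big]=0 .$$

No derivative of $K$ vanishes identically, so $\sum_xc_xx^p=0$ for all $p\ge1$. The same holds for $p=0$. By Vandermonde's determinant all $c_x$ vanish, which contradicts the choice of $m$. ◇

*Proof of Theorem 3.* By independence, the conditional law of $(Y_1,\dots,Y_N)$ given $X_t=x_t$, $t\le N$, is the law of $(g(x_t)+G(Z_t,x_t))_{t\le N}$. The two representations give the same conditional law for almost every $(x_1,\dots,x_N)$, and hence for $\pi^{\otimes N}$-almost every one.

Integrating with respect to $\pi^{\otimes N}$ shows that the two models with channels (6) give the same law of observations. So Theorem 1 applies, and under the additional assumptions so does Theorem 2.

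For a.e. $z$, the equality $\tilde Q(\lambda z,\cdot)=Q(z,\cdot)$ means that $\tilde g+\tilde G(\lambda z,\cdot)=g+G(z,\cdot)$ $\pi$-a.e. Finally $\tilde g=g$ $\pi$-a.e., since both are the regression function of $Y_1$ on $X_1$. ◇
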